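# A Short Convergence Proof for the Stochastic Sum-of-Squares Hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

When an objective depends on random parameters, its global minimum is a function of those parameters. The stochastic sum-of-squares (S-SOS) hierarchy bounds this function from below by semidefinite programming. For trigonometric polynomials, the main theorem of Zhu, Oster and Khoo bounds the expected error at level $s$ by $O(\ln s/s)$. We give a short, self-contained proof by writing down a feasible solution: the minimum function convolved with a squared kernel, minus a constant. No operator is inverted, and no approximation theorem or Positivstellensatz is used. The same solution gives the stronger rates $O(1/s)$ for every parameter distribution and $O(1/s^2)$ for distributions with bounded density.

## 1 Introduction

A local search can show that the minimum of a function $f$ is at most some value. To show that it is at least $c$ we need a certificate, and a decomposition of $f-c$ as a sum of squares (SOS) is one. Once the degree of the squares is bounded, the best such $c$ is the value of a semidefinite program (SDP). Raising the degree produces the SOS hierarchy [8].

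Now let $f=f(x,\omega)$ depend on a parameter $\omega$ with law $\nu$. The object to be bounded is the function $c^*(\omega)=\min_x f(x,\omega)$. Lasserre's "joint+marginal" method [9] maximizes the expectation of a polynomial $c(\omega)$ subject to $f-c$ being SOS. Zhu, Oster and Khoo [13] study this hierarchy under the name S-SOS and give the rate $\ln s/s$ in the trigonometric case.

Their argument has two stages. It first approximates $c^*$ from below by a trigonometric polynomial $c_a^*$. It then takes an operator $T$ that maps non-negative functions to sums of squares, solves $Th=f-c_a^*+b$, and chooses the constant $b$ so that $h\ge0$. This requires control of $T^{-1}$ on $c_a^*$, whose degree grows with $s$.

We apply $T$ directly to the non-negative function $f-c^*$, which need not be a polynomial. This one convolution both approximates $c^*$ and produces the squares:

$$
f-(Tc^*-\varepsilon)\;=\;T(f-c^*)\;+\;(\varepsilon+f-Tf). \tag{1}
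$$

The last term does not involve $c^*$, and a small constant $\varepsilon$ makes it SOS. That way of absorbing a residual comes from de Klerk and Vera [2], who use it for problems without parameters (see Appendix A.1).

**Contributions and outline.** Our contribution is the certificate (1) and the proof it yields. Sections 2.1 and 2.2 set up the hierarchy. Section 2.3.1 contains the entire proof of the main theorem of [13], with the logarithm removed. Section 2.3.2 gives a faster rate for bounded densities. Appendix A.2 proves that rate, as well as the variant of the main theorem with three separate degrees.

## 2 Stochastic sum-of-squares (S-SOS)

### 2.1 Notation

All functions are 1-periodic in each variable, so we regard them as functions on a torus $\mathbb T^k=\mathbb R^k/\mathbb Z^k$. Unless indicated otherwise, integrals are over the torus with Lebesgue measure. We write $z=(x,\omega)\in\mathbb T^n\times\mathbb T^d$ and $e_\alpha(z)=e^{2\pi i\alpha\cdot z}$ for $\alpha\in\mathbb Z^{n+d}$.

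A trigonometric polynomial (t.p.) is a finite sum $g=\sum_\alpha\hat g(\alpha)e_\alpha$. Its degree is the largest $\|\alpha\|_1$ with $\hat g(\alpha)\neq0$, and

$$\|g\|_F=\sum_\alpha|\hat g(\alpha)|\;\ge\;\|g\|_\infty .$$

Let $\mathcal P^{2s}$ be the space of real t.p.s in $\omega$ of degree at most $2s$. Let the vector $m_s(z)$ list a basis of the real t.p.s in $z$ of degree at most $s$, and put

$$\Sigma_s=\{m_s^\top Wm_s : W\succcurlyeq0\}.$$

This convex cone contains $|p|^2=(\operatorname{Re}p)^2+(\operatorname{Im}p)^2$ for every complex t.p. $p$ of degree at most $s$.

### 2.2 Formulation of the hierarchy

Fix a real t.p. $f$ and a probability measure $\nu$ on a compact set $\Omega\subset\mathbb R^d$. The function $c^*(\omega)=\min_xf(x,\omega)$ is continuous, because $f$ is uniformly continuous. The exact value and the value of the degree-$2s$ S-SOS SDP are

$$
p^*=\int_\Omega c^*\,\mathrm d\nu,\qquad 
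p^*_{2s}=\sup\Big\{\int_\Omega c\,\mathrm d\nu \;:\; c\in\mathcal P^{2s},\ f-c\in\Sigma_s\Big\}. \tag{2}
$$

Every feasible $c$ satisfies $c\le c^*$, so $p^*_{2s}\le p^*$. If $c^*_{2s}$ attains the supremum, then $p^*-p^*_{2s}=\int_\Omega(c^*-c^*_{2s})\,\mathrm d\nu$, which is the error considered in [13].

We write $\bar f(\omega)=\int f(x,\omega)\,\mathrm dx$. Since $\|f-\bar f\|_F\le\|f-\hat f(0)\|_F$, the bounds below also hold if $\bar f$ is read as the mean over all variables.

### 2.3 Convergence of S-SOS

#### 2.3.1 $1/s$ convergence by smoothing $c^*(\omega)$

We need two elementary facts. The first provides a square concentrated near the origin, namely Jackson's kernel [5].

**Lemma 2.1.** *For every integer $N\ge1$ there is a real univariate t.p. $q_N$ of degree $N-1$ such that*

$$\int q_N(t)^2\,\mathrm dt=1,\qquad \int|1-e^{2\pi it}|^2\,q_N(t)^2\,\mathrm dt\le\frac3{N^2}.$$

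*Proof.* Let $a_j=\max(N-|j|,0)$ and $Q(t)=\sum_{j\in\mathbb Z}a_je^{2\pi ijt}$, which is real. The coefficients of $(1-e^{2\pi it})Q$ are $a_j-a_{j-1}$. Exactly $2N$ of them equal $\pm1$, and the others vanish. By Parseval's identity,

$$\int|1-e^{2\pi it}|^2Q^2=2N,\qquad \int Q^2=\sum_ja_j^2=\frac{2N^3+N}{3}.$$

Take $q_N=Q/\|Q\|_{L^2}$. ∎

The second fact is the trigonometric form of [2, Theorem 5].

**Lemma 2.2.** *If $g$ is a real t.p. of degree at most $2s$, then $\|g\|_F+g\in\Sigma_s$.*

*Proof.* Each frequency $\alpha$ of $g$ is a sum of at most $2s$ signed coordinate vectors, so $\alpha=\beta-\gamma$ for integer vectors with $\|\beta\|_1,\|\gamma\|_1\le s$. With $\zeta=\hat g(\alpha)/|\hat g(\alpha)|$,

$$|\hat g(\alpha)|+\operatorname{Re}\big(\hat g(\alpha)e_\alpha\big)=\tfrac12|\hat g(\alpha)|\,|\zeta e_\beta+e_\gamma|^2\in\Sigma_s .$$

Now sum over $\alpha$. ∎

**Theorem 2.3 (Convergence of S-SOS).** *Let $f$ be a real t.p. of degree at most $2r$, and let $s\ge r\ge1$. There is a $c\in\mathcal P^{2s}$ with $f-c\in\Sigma_s$ and*

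$$0\le c^*(\omega)-c(\omega)\le\frac Cs\quad\text{for all }\omega,\qquad C=7r(n+d)\,\|f-\bar f\|_F .$$

*In particular, $0\le p^*-p^*_{2s}\le C/s$ for every $\Omega$ and every probability measure $\nu$ on $\Omega$.*

*Proof.* Subtracting $\bar f\in\mathcal P^{2s}$ from $f$, $c^*$ and $c$ changes neither $f-c$ nor $c^*-c$, so we may assume $\bar f=0$.

Let $N=\lceil s/(n+d)\rceil$ and $K(t)=\prod_{j=1}^{n+d}q_N(t_j)$. Then $\int K^2=1$, and $K$ has degree $(n+d)(N-1)\le s$. Define

$$Th(z)=\int K(t)^2h(z-t)\,\mathrm dt=\int K(z-y)^2h(y)\,\mathrm dy,$$

and set

$$\varepsilon=\|f-Tf\|_F,\qquad c=Tc^*-\varepsilon .$$

*Feasibility.* Convolution multiplies Fourier coefficients, so $c\in\mathcal P^{2s}$ and $f-Tf$ has degree at most $2r$. Consider

$$f-c=T(f-c^*)+(\varepsilon+f-Tf).$$

The second term lies in $\Sigma_s$ by Lemma 2.2. For the first, write $K(z-y)=v(y)^\top m_s(z)$. Then $T(f-c^*)=m_s^\top Wm_s$ with

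$$W=\int(f-c^*)(y)\,v(y)v(y)^\top\,\mathrm dy,$$

and $W\succcurlyeq0$ because $f\ge c^*$. Hence $f-c\in\Sigma_s$, and so $c\le c^*$.

*Error.* For $t=(t_x,t_\omega)$ put

$$\rho(t)=\|f-f(\cdot-t)\|_F=\sum_\alpha|\hat f(\alpha)|\,|1-e_\alpha(t)|,\qquad \delta=\int K(t)^2\rho(t)\,\mathrm dt .$$

The triangle inequality gives $\varepsilon\le\delta$. The functions $f(x,\omega)$ and $f(x-t_x,\omega-t_\omega)$ differ by at most $\rho(t)$, hence so do their minima over $x$:

$$|c^*(\omega)-c^*(\omega-t_\omega)|\le\rho(t).$$

Averaging against $K^2$ gives $|c^*-Tc^*|\le\delta$. Therefore $c^*-c\le2\delta$.

Finally, $|1-ab|\le|1-a|+|1-b|$ when $|a|\le1$, so $|1-e_\alpha(t)|\le\sum_j|\alpha_j|\,|1-e^{2\pi it_j}|$. By Cauchy–Schwarz and Lemma 2.1, $\int K^2\,|1-e^{2\pi it_j}|\le\sqrt3/N$. Since $\|\alpha\|_1\le2r$ for every frequency of $f$,

$$2\delta\le\frac{4\sqrt3\,r\,\|f\|_F}{N}\le\frac{7r(n+d)\,\|f\|_F}{s}. \qquad ∎$$

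**Remark 2.4.** For $s\ge2$ we have $1/s\le\ln s/(s\ln2)$, so Theorem 2.3 implies [13, Theorem 2.1]. The constant no longer depends on $\Omega$ or on a norm of $c^*$. The SDP displayed in that theorem is (2), but the accompanying text restricts $c$ to degree $s$. That reading is covered for $s\ge2r$ by applying Theorem 2.3 at level $\lfloor s/2\rfloor$. (The detailed statement in [13] assumes a basis of degree at least $3r$.)

#### 2.3.2 $1/s^2$ convergence when $\nu$ has a bounded density

Convolution with $K^2$ preserves the mean. The non-negative function $c^*-c$ therefore has mean exactly $\varepsilon$ on the torus, and $\varepsilon$ is in fact $O(1/s^2)$. This gives the following result, proved in Appendix A.2.

**Proposition 2.5.** *In the setting of Theorem 2.3, suppose that the image of $\nu$ in $\mathbb T^d$ has a density bounded by $M$. Then*

$$p^*-p^*_{2s}\le\frac{6Mr^2(n+d)^2\,\|f-\bar f\|_F}{s^2}.$$

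The hypothesis holds for some $M$ whenever $\nu$ has a bounded density on the compact set $\Omega$. The $1/s^2$ result of [13, Proposition 2.2] concerns $d=1$ and a different, piecewise-constant scheme. Proposition 2.5 applies to the hierarchy (2) itself, in every dimension.

## 3 Discussion

The minimum function $c^*$ is generally not differentiable, and its polynomial approximations have growing degree. Identity (1) avoids having to certify such an approximation afterwards. Feasibility uses only $f\ge c^*$, and the error bound uses only that translating $f$ changes it little.

We do not claim that the rates are optimal. The proof also relies on translation invariance. For constrained problems, especially when the feasible set for $x$ moves with $\omega$, both the kernel and the estimate of $c^*-Tc^*$ would need replacements.

## A Appendix

### A.1 Related work

#### A.1.1 Kernel proofs for the SOS hierarchy

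Kernels that turn non-negative functions into SOS certificates give $O(1/s^2)$ rates on the sphere [3], the hypercube [10] and the torus [1]. Those proofs invert the kernel operator on polynomials of fixed degree.

De Klerk and Vera [2, Theorems 5 and 9] instead apply the operator to $f-\min f$ and absorb the residual using the 1-norm of its Chebyshev coefficients. This approach is developed further in [4]. It is the closest predecessor of our proof: for $d=0$, identity (1) is their argument written on the torus. What we add is that the constant $\min f$ can be replaced by the non-polynomial function $c^*$. The operator no longer fixes it, but $Tc^*$ is itself an admissible choice in the SDP, so the residual remains $f-Tf$.

An absorption lemma with an additional factor equal to the size of the basis appears in [1, Lemma 1]. Our kernel is the triangular one used in [1, 13], and Lemma 2.1 replaces the explicit computation of its Fourier coefficients. Estimating a positive convolution operator through a single second moment is a classical device [7].

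#### A.1.2 Rates for value functions

Lasserre [9] proved qualitative convergence of the parametric hierarchy. Quantitative results for value functions typically construct a strictly feasible polynomial approximation and then apply an effective Positivstellensatz to it [6, 11]. The proof in [13] has the same structure, with the method of [1] as its second stage. We know of no other published proof of that theorem.

In this approach one must track how the second stage depends on the degree of the approximation. The multiplier bound that [13] applies to $c_a^*$ is established in [1] for frequencies up to $2r$, so that step appears to need a further argument when $c_a^*$ has degree comparable to $s$. The $O(1/s^4)$ hypercube bounds announced in [12] likewise have degree-dependent constants. The issue does not arise in (1), where the only residual has degree at most $2r$.

### A.2 Proofs

#### Lemma on the residual

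**Lemma A.1.** *Let $T$ be convolution with $\prod_jq_{N_j}(t_j)^2$. For every t.p. $f$,*

$$\|f-Tf\|_F\le\frac32\sum_\alpha|\hat f(\alpha)|\sum_j\frac{\alpha_j^2}{N_j^2}.$$

*Proof.* Each $q_N$ is even, so $Te_\alpha=\big(\prod_j\lambda_j\big)e_\alpha$ with $\lambda_j=\int q_{N_j}(t)^2\cos(2\pi\alpha_jt)\,\mathrm dt\in[-1,1]$. By Lemma 2.1,

$$1-\lambda_j=\frac12\int q_{N_j}^2\,|1-e^{2\pi i\alpha_jt}|^2\le\frac{\alpha_j^2}2\int q_{N_j}^2\,|1-e^{2\pi it}|^2\le\frac{3\alpha_j^2}{2N_j^2}.$$

The claim follows from $|1-\prod_j\lambda_j|\le\sum_j(1-\lambda_j)$. ∎

#### Convergence with separate degrees

Appendix A.5.2 of [13] allows different degrees for $x$, for $\omega$ and for $c$, and its proof measures degrees coordinatewise. The same identity handles this case, because $c^*$ may be replaced in (1) by any continuous function below it.

**Theorem A.2.** *Let the real t.p. $f$ have degree at most $2r$ in each variable, and let $L$ be a Euclidean Lipschitz constant of $c^*$. In (2), take the basis of degree at most $s_x$ in each $x_j$ and $s_\omega$ in each $\omega_j$, and let $c$ have degree at most $2s_c$ in each $\omega_j$. If $s_x,s_\omega\ge r\ge1$ and $s_\omega\ge s_c\ge1$, then for every $\nu$ the value $p$ of this SDP satisfies*

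$$0\le p^*-p\le6r^2\,\|f-\hat f(0)\|_F\Big(\frac n{s_x^2}+\frac d{s_\omega^2}\Big)+\frac{2\sqrt d\,L}{s_c}.$$

One may take $L=\max\|\nabla_\omega f\|_2$, since a minimum of $L$-Lipschitz functions is $L$-Lipschitz.

*Proof.* Let $T$ be as in Lemma A.1, with $N_j=s_x+1$ for the $x$ variables and $N_j=s_\omega+1$ for the $\omega$ variables. Let $T'$ be the operator with every $N_j=s_c+1$.

For $|t|\le\frac12$ we have $4|t|\le|1-e^{2\pi it}|$, so Lemma 2.1 gives $\int_{-1/2}^{1/2}t^2q_N(t)^2\,\mathrm dt\le3/(16N^2)$. By the Lipschitz bound and Cauchy–Schwarz,

$$\max\big\{\|c^*-Tc^*\|_\infty,\ \|c^*-T'c^*\|_\infty\big\}\le\eta:=\frac{\sqrt{3d}\,L}{4s_c}.$$

Hence $u=T'c^*-\eta$ satisfies $c^*-2\eta\le u\le c^*$, and it has degree at most $2s_c$ in each $\omega_j$. Put $\varepsilon=\|f-Tf\|_F$ and $c=Tu-\varepsilon$. Then $c$ obeys the same degree bound as $u$, and

$$f-c=T(f-u)+(\varepsilon+f-Tf).$$

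The first term is SOS in the given basis because $f\ge u$, exactly as in Theorem 2.3. For the second, use the proof of Lemma 2.2 with $\beta_j=\lceil\alpha_j/2\rceil$ and $\gamma=\beta-\alpha$, whose entries have absolute value at most $r$. So $c$ is feasible, and

$$c^*-c=(c^*-Tc^*)+T(c^*-u)+\varepsilon\le3\eta+\varepsilon .$$

Now $3\eta\le2\sqrt d\,L/s_c$, and Lemma A.1 with $|\alpha_j|\le2r$ bounds $\varepsilon$ by the first term in the statement. ∎

We compare this with the bound of [13] in the form that its proof uses: the brackets are taken in absolute value, the mean is over all variables, and the last term carries the factor $L$. Put $a=6r^2/s_x^2$ and $b=6r^2/s_\omega^2$, which are less than $1$ under the hypotheses there. Since

$$na+db\le(1-a)^{-n}(1-b)^{-d}-1,$$

Theorem A.2 implies that bound, with neither the logarithm nor the term in $\|c^*-\bar c^*\|_F$.

#### Convergence at $1/s^2$ rate

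*Proof of Proposition 2.5.* Assume $\bar f=0$, and take $N$, $T$, $\varepsilon$ and $c$ from the proof of Theorem 2.3. Since $c^*-c\ge0$ and $\int Tc^*=\int c^*$,

$$p^*-p^*_{2s}\le\int_\Omega(c^*-c)\,\mathrm d\nu\le M\int_{\mathbb T^d}(c^*-Tc^*+\varepsilon)\,\mathrm d\omega=M\varepsilon .$$

Every frequency of $f$ satisfies $\sum_j\alpha_j^2\le\|\alpha\|_1^2\le4r^2$. Lemma A.1 therefore gives

$$\varepsilon\le\frac{6r^2\|f\|_F}{N^2}\le\frac{6r^2(n+d)^2\|f\|_F}{s^2}. \qquad ∎$$
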